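\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\TV}{\bar D_{TV}}
\newcommand{\KL}{\bar D_{KL}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\clip}{clip}

\title{Reflected Monotonic Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Achiam's policy improvement bound compares two policies using data from the old one and an arbitrary critic. Its penalty is of first order in the policy step, and for an inexact critic this is unavoidable with the one-step surrogate. We weight that surrogate by a running product of importance ratios which is clipped from both sides at every step. The resulting bound is at least as large as Achiam's on every instance. With weights in $[2/3,2]$, the average total variation in the penalty can be replaced by the average KL divergence, with the same coefficient and for every critic. At a fixed discount, the gap in the bound vanishes to every order in the step. A centered version has a penalty with no explicit horizon factor and a sharp constant. We also show that, over long horizons, its sample version estimates the performance difference at the minimax rate among all estimators. The bound yields a monotonic algorithm that drives the policy gradient to zero even if the critic never becomes accurate.
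\end{abstract}

\section{Introduction}

Policy optimization methods judge a candidate policy from trajectories of the current one, usually with the help of a learned value function, or critic. A policy improvement bound turns this judgment into a guarantee: the true gain is at least a surrogate minus a penalty. Following \citet{kakade}, the bounds of \citet{pirotta} and \citet{schulman} penalize the largest divergence between the policies over all states. \citet{achiam16} replaced it with the average total variation and allowed an arbitrary critic $f$; see also \citet{achiam17}. For general $f$, however, his penalty has the same order in the step as the gain it is meant to certify.

Later work has refined the penalty for exact advantages. \citet{zhang} and \citet{dai} replace a horizon factor by a condition number of the Markov chain, keeping the average total variation. \citet{li22} state a bound with an average KL divergence and a coefficient that grows with the horizon. \citet{li25} and \citet{qi} give finite-horizon bounds for sequence generation. For an arbitrary critic, \citet{yang} extend Achiam's theorem to generalized advantage estimation, again with a total variation penalty. Other work changes the surrogate, by truncating the full importance weight \citep{ionides,bottou}, tempering products of ratios \citep{tomczak,siboni}, or adding Taylor terms \citep{tang}. The closest construction to ours is the recursive variant of Retrace, suggested by \citet{munos} and studied by \citet{daley}. It clips a running product from above, for the purpose of learning value functions.

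In this paper we clip the running product from below as well as from above, so that it is reflected inside an interval. This gives an increasing family of bounds whose weakest member is Achiam's (Theorem~\ref{main}). For every critic, the other members have a penalty of second order uniformly in the horizon, and of arbitrarily high order at a fixed horizon. Changing the surrogate is necessary for this, and the constants in the KL bounds are sharp (Proposition~\ref{sharp}). Since unclipped importance sampling is exact but hard to estimate, a fair comparison must include sampling error. We therefore prove matching upper and lower bounds on that error (Theorem~\ref{sample}). We also give consequences for monotonic policy iteration and for trust region policy optimization (TRPO).

\section{Preliminaries}

Consider a Markov decision process (MDP) with finitely many states and actions, transition kernel $P$, reward $R(s,a,s')$, initial law $\mu$ and discount $\gamma\in(0,1)$. A policy $\pi$ has value function $V^\pi$, return $J(\pi)=\E_\mu V^\pi$, and discounted state distribution $d^\pi(s)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s)$.

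Fix a function $f$ on states and policies $\pi,\pi'$. As the importance-weighted surrogate requires, we assume that $\pi'(a|s)=0$ whenever $\pi(a|s)=0$. Trajectories are drawn from $\pi$, and $\E_t$ conditions on the history up to and including $s_t$. Put
\[
\rho_t=\frac{\pi'(a_t|s_t)}{\pi(a_t|s_t)},\qquad
\delta_t=R(s_t,a_t,s_{t+1})+\gamma f(s_{t+1})-f(s_t),\qquad
\Delta=(1-\gamma)\big(J(\pi')-J(\pi)\big).
\]
Then $\E_t\rho_t=1$. For a random sequence $X_t$, write $\av{X_t}=(1-\gamma)\sum_{t\ge0}\gamma^t\E X_t$. This is the expectation at an independent geometric time, and it is the usual $d^\pi$-average when $X_t$ is a function of the current transition. For bounded sequences,
\begin{equation}\label{shift}
\av{X_t}=(1-\gamma)\E X_0+\gamma\av{X_{t+1}}.
\end{equation}
With $\psi(x)=x-1-\log x$, the average divergences we use are
\[
\TV=\tfrac12\av{|\rho_t-1|},\qquad
\KL=\av{\psi(\rho_t)}=\E_{s\sim d^\pi}\big[D_{KL}(\pi\|\pi')[s]\big],\qquad
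\chi_p=\av{|\rho_t-1|^p}^{1/p}.
\]

Let $e=V^{\pi'}-f$ and $\epsilon=\max_s|\E_{a\sim\pi',s'\sim P}[R(s,a,s')+\gamma f(s')-f(s)]|$. The Bellman equation for $\pi'$ gives
\begin{equation}\label{bellman}
e(s_t)=\E_t\big[\rho_t(\delta_t+\gamma e(s_{t+1}))\big],\qquad \|e\|_\infty\le\frac{\epsilon}{1-\gamma}.
\end{equation}
Let $\kappa$ be any upper bound on $\spn(e)=\max e-\min e$. One can always take $\kappa=2\epsilon/(1-\gamma)$, but the span is often much smaller. For example, it stays bounded as $\gamma\to1$ if $f$ is fixed and the chain of $\pi'$ has one recurrent class.

In this notation, Theorem 1 of \citet{achiam16} reads
\begin{equation}\label{old}
J(\pi')-J(\pi)\ge\frac1{1-\gamma}\left(\av{(\rho_t-1)\delta_t}-\frac{2\gamma\epsilon}{1-\gamma}\TV\right).
\end{equation}

A \emph{weight sequence} is a bounded positive sequence $w_t$, with $w_0=1$, in which $w_t$ is determined by the history up to $s_t$. Its \emph{overflow} is $o_t=w_t\rho_t-w_{t+1}$. Define the mean weight, the surrogate and the centered surrogate by
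\[
\bar w=\av{w_t},\qquad L(w)=\av{(w_t\rho_t-1)\delta_t},\qquad \tilde L(w)=\av{(w_t\rho_t-\bar w)\delta_t}.
\]

\begin{lemma}\label{identity}
For every weight sequence,
\[
\Delta=L(w)+\gamma\av{o_t\,e(s_{t+1})},\qquad
\bar w\Delta=\tilde L(w)+\gamma\av{o_t\,(e(s_{t+1})-\E_\mu e)}.
\]
\end{lemma}

\begin{proof}
Put $\eta'=(1-\gamma)\E_\mu e$ and $\eta=(1-\gamma)\E_\mu(V^\pi-f)$, so that $\Delta=\eta'-\eta$. By \eqref{shift} and \eqref{bellman},
\[
\eta'=\av{w_te(s_t)-\gamma w_{t+1}e(s_{t+1})}=\av{w_t\rho_t\delta_t}+\gamma\av{o_te(s_{t+1})}.
\]
The case $\pi'=\pi$, $w\equiv1$ gives $\eta=\av{\delta_t}$, and the first identity follows. Also, by \eqref{shift},
\begin{equation}\label{mass}
\gamma\av{o_t}=(1-\gamma)(1-\bar w).
\end{equation}
For the second identity, subtract $(1-\bar w)\eta'=\gamma\av{o_t}\E_\mu e$ and $\bar w\eta=\bar w\av{\delta_t}$ from the formula for $\eta'$.
\end{proof}

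The first identity is a familiar one in off-policy evaluation. Compare the doubly robust estimator of \citet{jiang} and the decomposition for general traces in \citet{daley}. Our task is to choose bounded weights with small overflow.

\section{Main Results}

Write $x^\pm=\max(\pm x,0)$, and set $\Omega^\pm(w)=\av{o_t^\pm}$ and $\Omega(w)=\frac12\av{|o_t|}$. For $w\equiv1$, all three equal $\TV$.

\begin{lemma}\label{general}
For every weight sequence,
\[
|\Delta-L(w)|\le\frac{2\gamma\epsilon}{1-\gamma}\Omega(w),\qquad
|\bar w\Delta-\tilde L(w)|\le\gamma\kappa\max\{\Omega^+(w),\Omega^-(w)\}.
\]
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{identity} and \eqref{bellman}. For the second, $e-\E_\mu e$ takes values in $[-a,\kappa-a]$ for some $a\in[0,\kappa]$. Its average against $o_t$ therefore lies between $-a\Omega^+-(\kappa-a)\Omega^-$ and $(\kappa-a)\Omega^++a\Omega^-$.
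\end{proof}

For $0\le c\le1/2$, define the \emph{reflected weights} by
\begin{equation}\label{reflect}
w_0=1,\qquad w_{t+1}=\clip(w_t\rho_t),\qquad I_c=\left[\frac1{1+c},\frac1{1-c}\right],
\end{equation}
where $\clip$ maps a number to the nearest point of $I_c$. We write $L_c,\tilde L_c,\bar w_c,\Omega_c^\pm,\Omega_c$ for the corresponding quantities. These are the best weights with values in $I_c$, on every instance.

\begin{lemma}\label{optimal}
Let $w$ be given by \eqref{reflect}, and let $v$ be any weight sequence with values in $I_c$. Then $\Omega_c^\pm\le\Omega^\pm(v)$, and
\[
|L_c-L(v)|\le\frac{2\gamma\epsilon}{1-\gamma}\big(\Omega(v)-\Omega_c\big).
\]
\end{lemma}

\begin{proof}
For real $x$ and $y\in I_c$, we have $(x-y)^\pm=(x-\clip x)^\pm+(\clip x-y)^\pm$. Hence
\[
o_t^\pm+(w_{t+1}-v_{t+1})^\pm=(w_t\rho_t-v_{t+1})^\pm\le\rho_t(w_t-v_t)^\pm+(v_t\rho_t-v_{t+1})^\pm.
\]
Multiply by $\gamma$ and average. Using \eqref{shift}, $w_0=v_0$ and $\E_t\rho_t=1$, we get
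\[
\gamma\Omega_c^\pm+(1-\gamma)\av{(w_t-v_t)^\pm}\le\gamma\Omega^\pm(v).
\]
This proves the first claim. Adding the two signs gives $(1-\gamma)\av{|w_t-v_t|}\le2\gamma(\Omega(v)-\Omega_c)$. Finally, $|L_c-L(v)|\le\epsilon\av{|w_t-v_t|}$, because $|\E_t[\rho_t\delta_t]|\le\epsilon$.
\end{proof}

\begin{remark}
On a logarithmic scale, \eqref{reflect} is the two-sided reflection used in queueing and singular control \citep{harrison}. The ideas that reflection is the cheapest way to stay in an interval, and that a convex potential measures its cost, come from that subject.
\end{remark}

We next bound the overflow by average divergences. The endpoints of $I_c$ are the points where $\psi$ has slopes $-c$ and $c$.

\begin{lemma}\label{kl}
For $0<c\le1/2$, we have $\Omega_c\le\KL/(2c)$.
\end{lemma}

\begin{proof}
We may assume $\KL<\infty$. Since $\E_t\rho_t=1$, we have $\E_t\psi(w_t\rho_t)=\psi(w_t)+\E_t\psi(\rho_t)$. By \eqref{shift}, $\av{\psi(w_t)}=\gamma\av{\psi(w_{t+1})}$. Therefore
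\begin{equation}\label{budget}
\KL=\av{\psi(w_t\rho_t)-\psi(w_{t+1})}+(1-\gamma)\av{\psi(w_{t+1})}.
\end{equation}
The last term is nonnegative. By convexity, $\psi(w_t\rho_t)-\psi(w_{t+1})\ge\psi'(w_{t+1})o_t=c|o_t|$.
\end{proof}

Lemma~\ref{kl} is uniform in $\gamma$. At a fixed discount much more is true.

\begin{lemma}\label{high}
For $0<c\le1/2$ and every real $p\ge2$,
\[
\Omega_c\le(1-\gamma)\left(\frac{3p\,\chi_p}{c\sqrt{1-\gamma}}\right)^p.
\]
\end{lemma}

\begin{proof}
We use the following inequality \citep[Proposition 2.1]{rio}: if $p\ge2$, $z,\xi\in L^p$ and $\E[\xi\mid z]=0$, then $\|z+\xi\|_p^2\le\|z\|_p^2+(p-1)\|\xi\|_p^2$.

Apply it at the geometric time defining $\av{\cdot}$, with $z_t=w_t-1$ and $\xi_t=w_t(\rho_t-1)$. Put $X=\av{|z_t+\xi_t|^p}^{1/p}$ and $Z=\av{|z_t|^p}^{1/p}$. Since $w_t\le2$,
\begin{equation}\label{smooth}
X^2-Z^2\le4p\chi_p^2.
\end{equation}
Both endpoints of $I_c$ are at distance at least $2c/3$ from $1$, so convexity gives
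\[
|z_t+\xi_t|^p\ge|z_{t+1}|^p+p(2c/3)^{p-1}|o_t|.
\]
By \eqref{shift}, $Z^p=\gamma\av{|z_{t+1}|^p}$. Consequently
\[
Z^p\le\gamma X^p,\qquad 2p(2c/3)^{p-1}\Omega_c\le X^p-Z^p.
\]
The first inequality, together with \eqref{smooth} and $1-\gamma^{2/p}\ge2(1-\gamma)/p$, shows that $X\le M$, where $M^2=2p^2\chi_p^2/(1-\gamma)$. Thus
\[
X^p-Z^p\le\tfrac p2X^{p-2}(X^2-Z^2)\le(1-\gamma)M^p.
\]
The second inequality now gives $\Omega_c\le(1-\gamma)(3M/(2c))^p$, which implies the claim.
\end{proof}

These lemmas combine into the main theorem.

\begin{theorem}\label{main}
Let $f$ be arbitrary, let $0\le c\le1/2$, and define
\[
B_c=\frac1{1-\gamma}\left(L_c-\frac{2\gamma\epsilon}{1-\gamma}\Omega_c\right).
\]
\begin{enumerate}
\item[(a)] $B_0$ is the right side of \eqref{old}, $B_c$ is nondecreasing in $c$, and
\[
B_c\le J(\pi')-J(\pi)\le B_c+\frac{4\gamma\epsilon}{(1-\gamma)^2}\Omega_c.
\]
\item[(b)] The centered surrogate satisfies
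\[
\big|(1-\gamma)\bar w_c\big(J(\pi')-J(\pi)\big)-\tilde L_c\big|\le\gamma\kappa\min\{\TV,2\Omega_c\}.
\]
\item[(c)] If $c>0$, then for every $p\ge2$,
\[
\Omega_c\le\min\left\{\TV,\ \frac{\KL}{2c},\ (1-\gamma)\left(\frac{3p\,\chi_p}{c\sqrt{1-\gamma}}\right)^p\right\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
At $c=0$ the weights equal $1$, which identifies $B_0$. For $c'\le c$, the reflected weights for $c'$ lie in $I_c$. Lemma~\ref{optimal} then gives $B_c\ge B_{c'}$ and, with $c'=0$, $\Omega_c^\pm\le\TV$. Parts (a) and (b) now follow from Lemma~\ref{general}, and (c) from Lemmas~\ref{kl} and~\ref{high}.
\end{proof}

Part (b) also contains the bound of \citet{dai}. Their penalty is $2\gamma\epsilon\tau\TV$ for $f=V^\pi$, where $2\tau$ is the largest $\ell_1$ distance between two rows of $(I-\gamma P_{\pi'})^{-1}$ and $P_{\pi'}$ is the row-stochastic transition matrix. Since $e$ is this inverse applied to a vector of sup norm $\epsilon$, we may take $\kappa=2\epsilon\tau$. Their bound is then the case $c=0$, and the right side of (b) is never larger than their penalty.

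The following special cases are the easiest to compare with \eqref{old}.

\begin{corollary}\label{simple}
For every $f$ and $0<c\le1/2$,
\begin{align}
J(\pi')-J(\pi)&\ge\frac1{1-\gamma}\left(L_{1/2}-\frac{2\gamma\epsilon}{1-\gamma}\min\{\TV,\KL\}\right),\label{klbound}\\
|\bar w_c\Delta-\tilde L_c|&\le\frac{\gamma\kappa}{c}\KL.\label{spanbound}
\end{align}
If $|\rho_t-1|\le\alpha$ for all $t$, where $0<\alpha\le c\sqrt{1-\gamma}/18$, then
\[
0\le J(\pi')-J(\pi)-B_c\le\frac{4\gamma\epsilon}{1-\gamma}\exp\left(-\frac{c\sqrt{1-\gamma}}{9\alpha}\right).
\]
\end{corollary}

\begin{proof}
Insert (c) into (a) and (b). For the last claim, take $p=c\sqrt{1-\gamma}/(9\alpha)$.
\end{proof}

\begin{proposition}\label{sharp}
Fix $0<c\le1/2$.
\begin{enumerate}
\item[(i)] For each $\gamma$ there are a fixed MDP, $f$ and $\pi$ for which \eqref{old} is an equality, with $\epsilon=1-\gamma$, at policies $\pi'\ne\pi$ arbitrarily close to $\pi$. So the one-step surrogate admits no penalty of higher than first order.
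\item[(ii)] The constant $1/(2c)$ in Lemma~\ref{kl} and the power of $1-\gamma$ in Lemma~\ref{high} cannot be improved, even by using other weights in $I_c$.
\item[(iii)] The constant $1/c$ in \eqref{spanbound} cannot be improved.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) From the initial state, actions $\pm$ lead to absorbing states $\pm$. Rewards are zero, $f(\pm)=\pm1$, and $f=0$ at the initial state. Let $\pi$ be uniform, and let $\pi'$ differ only by using probabilities $(1\pm\alpha)/2$ at the initial state, with $0<\alpha\le1-\gamma$. Then $\epsilon=1-\gamma$, $L_0=\gamma(1-\gamma)\alpha$ and $\TV=(1-\gamma)\alpha/2$. Both sides of \eqref{old} are zero.

(ii) Let $1<q\le1+c$. The state is a number $w\in I_c$, initially $1$, and two actions move it to $\clip(qw)$ and $\clip(w/q)$. Only finitely many states are reachable. Let $\pi$ give these actions probabilities $1/(1+q)$ and $q/(1+q)$, and let $\pi'$ exchange them. The ratios are $q$ and $1/q$, so the state is the reflected weight. Moreover $\KL\asymp(q-1)^2$ and $\chi_p\asymp q-1$, and neither depends on $\gamma$.

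Let $c_q$ be the maximum of $|\psi'|$ on $[1/(q(1+c)),q/(1-c)]$, so that $c_q\to c$ as $q\to1$. With $\Psi=\max_{I_c}\psi$, equation \eqref{budget} gives
\[
\KL\le2c_q\Omega_c+(1-\gamma)\Psi.
\]
Letting $\gamma\to1$ and then $q\to1$ shows that $1/(2c)$ is sharp. If instead $1-\gamma=\KL/(2\Psi)$ and $q\to1$, then $\Omega_c\ge\KL/(4c_q)$, which has the order of $(1-\gamma)^{1-p/2}\chi_p^p$ for fixed $c,p$. By Lemma~\ref{optimal}, other weights in $I_c$ have at least as much overflow.

(iii) Modify this example by making the states $w<1$ absorbing, with $\pi'=\pi$ there. Then $o_t\ge0$. Add to the state a flag, initially $0$, which equals $1$ exactly when the last step had positive overflow. Take zero rewards and let $-f$ be the flag. Then $\kappa=1$ is admissible, and by Lemma~\ref{identity} the left side of \eqref{spanbound} is $\gamma\av{o_t}$. By \eqref{budget} and \eqref{mass},
\[
\frac{\KL}{\av{o_t}}\le c_q+\frac{\gamma\av{\psi(w_{t+1})}}{1-\bar w_c}.
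\]
The weight is almost surely absorbed at some $w_\infty\in[1/q,1)$, and $\psi(w_\infty)\le(q-1)(1-w_\infty)$. As $\gamma\to1$, the last fraction tends to $\E\psi(w_\infty)/\E(1-w_\infty)\le q-1$. Now let $q\to1$.
\end{proof}

The example in (ii) also shows why the clipping must be recursive. At a fixed discount, clipping the full product $\rho_0\cdots\rho_{t-1}$ has small bias for small steps too. But here that product tends to zero almost surely, so its clipped value settles at $1/(1+c)$. As $\gamma\to1$, the corresponding $\Omega$ tends to $\TV/(1+c)$, which is of first order again.

\section{Reflected Monotonic Policy Iteration}

Let $\Pi_\theta$ be a class of policies with full support. Reflected Monotonic Policy Iteration (RMPI, Algorithm~\ref{alg}) maximizes the bound of Theorem~\ref{main}(a) over this class. Like \citet{achiam16}, we replace $\epsilon$ by a number that does not depend on the candidate, and we assume that the maxima are attained.

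\begin{algorithm}[ht]
\caption{Reflected Monotonic Policy Iteration}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $\pi_0\in\Pi_\theta$ and $c\in[0,1/2]$
\FOR{$i=0,1,2,\dots$}
\STATE Pick a critic $f_i$ and set $\bar\epsilon_i=\max_{s,a}|\E_{s'\sim P}[R(s,a,s')+\gamma f_i(s')-f_i(s)]|$
\STATE $K_i\leftarrow2\gamma\bar\epsilon_i/(1-\gamma)$
\STATE $\pi_{i+1}\leftarrow\arg\max_{\pi'\in\Pi_\theta}(L_c-K_i\Omega_c)$, computed with $\pi=\pi_i$ and $f=f_i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The case $c=0$ is Achiam's algorithm. There $|L_0|\le2\bar\epsilon_i\TV$, so for $\gamma\ge1/2$ the objective is never positive and $\pi_i$ is already a maximizer. Any $c>0$ removes this obstruction.

\begin{corollary}[Progress with arbitrary critics]\label{progress}
Suppose $c>0$ and $K_i\le K$ for all $i$. For every $\pi'\in\Pi_\theta$,
\[
J(\pi_{i+1})\ge J(\pi')-\frac{K}{c(1-\gamma)}\E_{s\sim d^{\pi_i}}\big[D_{KL}(\pi_i\|\pi')[s]\big].
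\]
In particular, the returns are nondecreasing. Suppose also that $\theta$ ranges over $\mathbb R^d$, that $\nabla_\theta J$ is $\beta_1$-Lipschitz, and that $D_{KL}(\pi_\theta\|\pi_{\theta'})[s]\le\beta_2\|\theta-\theta'\|^2$ for all $s$. Then
\[
\sum_{i\ge0}\|\nabla_\theta J(\pi_i)\|^2\le\left(2\beta_1+\frac{4K\beta_2}{c(1-\gamma)}\right)\big(\sup J-J(\pi_0)\big).
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{general}, the objective at each candidate lies between $\Delta-2K\Omega_c$ and $\Delta$. Compare its values at $\pi_{i+1}$ and $\pi'$, and apply Lemma~\ref{kl}. For the second claim, put $H=\beta_1/2+K\beta_2/(c(1-\gamma))$ and use the candidate with parameter $\theta_i+\nabla_\theta J(\pi_i)/(2H)$. This gives $J(\pi_{i+1})-J(\pi_i)\ge\|\nabla_\theta J(\pi_i)\|^2/(4H)$. Sum over $i$.
\end{proof}

\subsection{Implementing RMPI}

The weights take one pass over a trajectory to compute, and $L_c$ and $\Omega_c$ are averages over trajectories of $\pi$. We now determine how accurately a batch of data can evaluate a fixed candidate $\pi'$.

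We observe $n$ independent episodes of $\pi$. After each transition the episode continues with probability $\gamma$, so the expected number of transitions is $N=n/(1-\gamma)$. Restart the weights at $1$ in each episode, and define
\[
\hat\Delta=\frac{\sum w_{t+1}\delta_t}{\sum w_{t+1}}-\frac{\sum\delta_t}{\hat N},
\]
where the sums run over all $\hat N$ observed transitions. This is the sample form of $\tilde L_c/\bar w_c$, with the last ratio clipped as well.

Let $\mathcal C(\kappa,D)$ be the class of instances, of any finite size, with
\[
|\delta_t|\le1,\qquad\spn(V^\pi-f)\le\kappa,\qquad\spn(V^{\pi'}-f)\le\kappa,\qquad\KL\le D.
\]
The first condition fixes the units of reward. No bound on mixing times or on the ratios is assumed.

\begin{theorem}\label{sample}
Let $\kappa\ge1$ and $1/N\le D\le1/\kappa$, and put
\[
r=\kappa D+(\kappa D)^{1/2}(\kappa/N)^{1/4}.
\]
There is an absolute constant $C$ such that the following hold.
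\begin{enumerate}
\item[(a)] Take $c=\frac12\min\{1,(\kappa D)^{1/2}(N/\kappa)^{1/4}\}$. For every instance in $\mathcal C(\kappa,D)$ and $\beta\in(0,1)$, we have $|\hat\Delta-\Delta|\le Cr/\beta^2$ with probability at least $1-\beta$.
\item[(b)] Suppose $\gamma\ge1/2$ and $1/(1-\gamma)\ge\kappa n$. Every estimator that uses the episodes and knows $f,\pi,\pi',\gamma,\kappa,D$ has error at least $r/C$, with probability at least $1/4$, on some instance in $\mathcal C(\kappa,D)$. If only $\gamma\ge1/2$ and $1/(1-\gamma)\ge\kappa$, the same holds with $\kappa D/C$, however large $n$ is.
\end{enumerate}
\end{theorem}

Throughout this range $r\le2(\kappa D)^{3/4}$, and $r\le2\kappa D$ once $N\ge1/(\kappa D^2)$. By comparison, the one-step penalty $\gamma\kappa\TV$ can be of order $\kappa\sqrt D$ even with unlimited data.

In the proof, $\lesssim$ hides absolute constants. Set $x=\kappa D$ and $y=\kappa/N$, so that $y\le x\le1$ and $r=x+x^{1/2}y^{1/4}$.

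\begin{proof}[Proof of (a)]
The choice of $c$ gives $\sqrt x\le4c^2$ and $x/c+c\sqrt y\lesssim r$.

Let $b_t$ be independent Bernoulli$(\gamma)$ variables, independent of the trajectory. An episode consists of the transitions $t=0,\dots,T$, where $T$ is the first time with $b_t=0$. Include $b_0,\dots,b_{t-1}$ in the conditioning of $\E_t$. If $X_t$ depends only on the trajectory and $b_t$, its sum over the batch has expectation $N\av{X_t}$.

For a function $u$ on states, put $\partial u_t=b_tu(s_{t+1})-u(s_t)$. Its sum over an episode is $-u(s_0)$, and $\av{\partial u_t}=-(1-\gamma)\E_\mu u$. Averaging the identity $(\partial u_t)^2=\partial(u^2)_t-2u(s_t)\partial u_t$ gives
\begin{equation}\label{energy}
\av{(\partial u_t)^2}+(1-\gamma)\E_\mu u^2\le2\|u\|_\infty\av{|\E_t\partial u_t|}.
\end{equation}

\emph{Step 1: second moments.} Let $g$ and $g'$ be $V^\pi-f$ and $V^{\pi'}-f$, each centered to have $\mu$-mean zero. Both are bounded by $\kappa$. The numbers $\eta,\eta'$ from the proof of Lemma~\ref{identity} are averages of $\delta_t$ under the two policies, so they lie in $[-1,1]$. Define
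\[
m_t=\delta_t-\eta+\partial g_t,\qquad m'_t=\delta_t-\eta'+\partial g'_t.
\]
Both are bounded by $4\kappa$, and the Bellman equations say that $\E_tm_t=0$ and $\E_t[\rho_tm'_t]=0$. In particular $|\E_t\partial g_t|\le2$, so \eqref{energy} gives
\begin{equation}\label{mbound}
\av{m_t^2}+(1-\gamma)\E_\mu g^2\lesssim\kappa.
\end{equation}

Put $h=g'-g$, $k_t=m'_t-m_t=\partial h_t-\Delta$, and $\Lambda=\av{|\E_tk_t|}$. Since $\av{k_t}=-\Delta$, we have $|\Delta|\le\Lambda$ and $\av{|\E_t\partial h_t|}\le2\Lambda$. By \eqref{energy} and $|\Delta|\le2$,
\[
\av{k_t^2}+(1-\gamma)\E_\mu h^2\lesssim\kappa\Lambda,
\]
and hence $\av{(m'_t)^2}\lesssim\kappa(1+\Lambda)$. Integrating $\psi'$ shows that $\psi(\rho)\ge(\rho-1)^2/(2\max\{1,\rho\})$, so
\begin{equation}\label{huber}
\min\{(\rho-1)^2,|\rho-1|\}\le4\psi(\rho).
\end{equation}
Now $\E_tk_t=-\E_t[(\rho_t-1)m'_t]$. Use Cauchy--Schwarz on $\{\rho_t\le2\}$ and $|m'_t|\le4\kappa$ on its complement to get
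\[
\Lambda\le2\sqrt{D\av{(m'_t)^2}}+16\kappa D\lesssim\sqrt{x(1+\Lambda)}+x.
\]
As $x\le1$, it follows that $\Lambda\lesssim\sqrt x\lesssim c^2$. Therefore
\begin{equation}\label{kbound}
\av{k_t^2}+(1-\gamma)\E_\mu h^2\lesssim\kappa c^2.
\end{equation}

\emph{Step 2: the sums.} Define the batch sums $Y=\sum(\delta_t-\eta)$ and $U=\sum w_{t+1}(\delta_t-\eta')-Y$. By telescoping, an episode contributes $g(s_0)+\sum_{t\le T}m_t$ to $Y$ and $h(s_0)+\sum_{t\le T}\zeta_t$ to $U$, where
\begin{align*}
\zeta_t&=w_{t+1}\big(\delta_t-\eta'+b_tg'(s_{t+1})\big)-w_tg'(s_t)-m_t\\
&=(w_{t+1}-1)m_t+w_{t+1}k_t+(w_{t+1}-w_t)g'(s_t).
\end{align*}
The first expression and $\E_t[\rho_tm'_t]=0$ give
\[
\E_t\zeta_t=-\E_t\big[o_t(\delta_t-\eta'+b_tg'(s_{t+1}))\big].
\]
So $\av{|\E_t\zeta_t|}\le3x/c$ by Lemma~\ref{kl}. In the second expression, $|w_{t+1}-1|\le2c$ and $|w_{t+1}-w_t|\le2\min\{|\rho_t-1|,1\}$. By \eqref{mbound}--\eqref{kbound},
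\[
\av{\zeta_t^2}\lesssim\kappa c^2+\kappa^2D\lesssim\kappa c^2.
\]
The sequences $\zeta_t-\E_t\zeta_t$ and $m_t$ are martingale differences, so their batch sums have second moments at most $N\av{\zeta_t^2}$ and $N\av{m_t^2}$. The initial terms $h(s_0)$ and $g(s_0)$ are centered and independent across episodes, and $n=(1-\gamma)N$. Hence
\[
\E|U|\lesssim c\sqrt{\kappa N}+Nx/c\lesssim Nr,\qquad c\,\E|Y|\lesssim c\sqrt{\kappa N}\lesssim Nr.
\]

\emph{Step 3: the denominators.} Put $W=\sum w_{t+1}$. Since $W/\hat N\in I_c$,
\[
|\hat\Delta-\Delta|=\left|\frac UW+\frac Y{\hat N}\left(\frac{\hat N}W-1\right)\right|\le\frac{\frac32|U|+c|Y|}{\hat N}.
\]
By Markov's inequality, the numerator is $\lesssim Nr/\beta$ with probability at least $1-\beta/2$. If $\hat N\le\beta N/8$, then at least half of the episodes have length at most $\beta/(4(1-\gamma))$. Each episode is that short with probability at most $\beta/4$, so Markov's inequality bounds the probability of this event by $\beta/2$.
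\end{proof}

\begin{proof}[Proof of (b)]
We use Le Cam's two-point method, with $f=0$ and instances indexed by $\sigma=\pm1$ that share the same policies. Suppose their values of $\Delta$ are opposite and their data laws are within $1/2$ in total variation. Considering the sign of the estimate shows that, on one of the two instances, the error is at least $|\Delta|$ with probability at least $1/4$.

\emph{The term $x$.} There are two states, with rewards $0$ in the initial state and $\sigma$ in the other. In the initial state one action stays and one leaves. From the other state, where the policies agree, the chain returns with probability $1/\kappa$. A policy that leaves with probability $a$ has
\[
\spn(V)=\frac1{1-\gamma+\gamma/\kappa+\gamma a}\le\kappa,\qquad(1-\gamma)J=\sigma\gamma a\spn(V).
\]
Let $a=D/2$ for $\pi'$, so that $(1-\gamma)|J(\pi')|\ge x/10$. Let $a=\nu>0$ for $\pi$. As $\nu\to0$, the divergence in the initial state tends to $-\log(1-D/2)<D$. For small $\nu$, both instances therefore lie in $\mathcal C(\kappa,D)$ and have $|\Delta|\ge x/20$. Their data laws are within $N\nu\le1/2$ in total variation. This proves the last claim of (b), and the first claim when $y\le x^2$.

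\emph{The term $x^{1/2}y^{1/4}$.} Suppose $y>x^2$. Put $\lambda=(\kappa N)^{-1/4}\le1$ and $\alpha=\sqrt D/2$. Then $\alpha\le\lambda/2$, and the horizon assumption gives $1-\gamma\le\lambda^2$. Let $m$ be the first of $8,16,32,\dots$ for which $\omega=2\pi/m$ satisfies $\sin\omega\le\lambda$. Then $\sin\omega\ge\lambda/2$.

A state is a pair $(\phi,j)$, where $\phi$ is a multiple of $\omega$ modulo $2\pi$ and $j=\pm1$. The initial state is uniform and the reward is $j/4$. Action $a=\pm1$ moves $\phi$ to $\phi+a\omega$. Let $\pi$ be uniform and $\pi'(a|\phi,j)=(1+a\alpha\sin\phi)/2$. At every state the divergence is at most $-\frac12\log(1-\alpha^2)\le D$. Define
\[
F(\phi)=(1-\gamma\cos\omega)\cos\phi+\gamma\alpha\sin\omega\,\sin^2\phi.
\]
Since $1-\cos\omega\le\sin^2\omega$, we have $|F|\le3\lambda^2$. At each step, with probability $1/\kappa$ and independently of the action, $j$ is redrawn with mean $\sigma\kappa F(\phi)/10$, where $\phi$ is the current angle. Otherwise $j$ is unchanged. This mean is at most $0.3\sqrt y\le0.3$ in absolute value.

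Substitution in the Bellman equation shows that, for either policy,
\[
V(\phi,j)=\frac G4\left(j+\frac{\gamma\sigma}{10}H(\phi)\right),\qquad G=\frac1{1-\gamma+\gamma/\kappa}\in[\kappa/2,\kappa],
\]
where $H$ is the expected discounted sum of $F$ along that policy's walk. Explicitly,
\[
H^{\pi'}=\cos\phi,\qquad
H^\pi=\cos\phi+\frac{\gamma\alpha\sin\omega}2\left(\frac1{1-\gamma}-\frac{\cos2\phi}{1-\gamma\cos2\omega}\right).
\]
The first formula holds because one step of $\pi'$ maps $\cos\phi$ in expectation to $\cos\omega\cos\phi-\alpha\sin\omega\sin^2\phi$. The second holds because $\cos k\phi$ is an eigenfunction of the uniform walk with eigenvalue $\cos k\omega$.

As $1-\gamma\cos2\omega\ge2\sin^2\omega$ and $\alpha\le\sin\omega$, both functions $H$ have span at most $3$. So both values have span at most $\kappa$, and the instances lie in $\mathcal C(\kappa,D)$. Averaging over the initial state gives
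\[
\Delta=-\frac{\sigma G\gamma^2\alpha\sin\omega}{80},\qquad|\Delta|\ge\frac{\kappa\sqrt D\,\lambda}{2560}=\frac{x^{1/2}y^{1/4}}{2560}.
\]
Finally, the KL divergence between signs with means $z$ and $-z$ is $2z\operatorname{artanh}z\le3z^2$ for $|z|\le0.3$. By convexity, each transition contributes at most $0.27y/\kappa=0.27/N$ to the divergence between the data laws. The chain rule bounds the total by $0.27$, and Pinsker's inequality bounds the total variation by $1/2$.
\end{proof}

\section{Implications for Trust Region Policy Optimization}

TRPO \citep{schulman} maximizes the one-step surrogate subject to $\KL\le D$. For exact advantages, \citet{achiam16} combined \eqref{old} with Pinsker's inequality to bound the loss in one update by $\sqrt{2D}\,\gamma\epsilon/(1-\gamma)^2$. If the objective is reflected and the constraint is kept, the loss is linear in $D$ for every critic.

\begin{corollary}[Worst-case loss with a reflected objective]
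Let $\pi\in\Pi_\theta$ and let $f$ be arbitrary. If $\pi'$ maximizes $L_{1/2}$ over $\Pi_\theta$ subject to $\KL\le D$, then
\[
J(\pi')-J(\pi)\ge-\frac{2\gamma\epsilon D}{(1-\gamma)^2}.
\]
If it maximizes $\tilde L_{1/2}$ instead, then $J(\pi')-J(\pi)\ge-3\gamma\kappa D/(1-\gamma)$.
\end{corollary}

\begin{proof}
Both objectives vanish at the feasible policy $\pi$, so their maxima are nonnegative. Apply \eqref{klbound} in the first case, and \eqref{spanbound} with $\bar w_{1/2}\ge2/3$ in the second.
\end{proof}

The remaining factor $1/(1-\gamma)$ in the second bound is the scale of $J$ itself. The loss in reward per step is at most $3\kappa D$ at every discount.

\section{Discussion}

Reflecting the importance weight strengthens Achiam's bound on every instance and removes its first-order penalty for every critic. Among weights confined to $I_c$, reflection gives the best bound of this form. In the long-horizon regime of Theorem~\ref{sample}, no estimator improves on its worst-case accuracy by more than a constant factor.

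The results have three limits. They concern a reweighted surrogate, which is no longer linear in $\pi'$ and may be harder to maximize. An upper bound on $\epsilon$ or $\kappa$ is still needed, although it now multiplies a term of higher order. Finally, Corollary~\ref{progress} assumes exact expectations, while Theorem~\ref{sample} treats a candidate chosen independently of the batch. A sample guarantee that is uniform over a policy class, and the exact minimax rate at shorter horizons, are not settled here.

\end{document}
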